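\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{assumption*}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\Res}{\operatorname{Res}}
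\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Accuracy Bounds of Consensus-ADMM for General QCQP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the consensus alternating direction method of
multipliers (ADMM) with a fixed penalty $\rho$ solves the Karush--Kuhn--Tucker
(KKT) system of a nonconvex quadratically constrained quadratic program. We
assume a feasible start and the Mangasarian--Fromovitz condition on a compact
level set. No error bound and no hypothesis on the iterates is needed. For all
large $\rho$, the mean squared KKT residual over $K$ iterations is
$O(\rho/K+\rho^{-2})$, so the unmodified method finds an $\varepsilon$-KKT point
in $O(\varepsilon^{-3})$ iterations. The term $\rho^{-2}$ is attained, for every
large $\rho$, on one problem with a strongly convex objective and three
constraints. If the penalty instead grows to infinity, however slowly, the
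residual tends to zero. If it grows like $k^\beta$ with $1/2<\beta<1$, the
iterates converge to a KKT point.
\end{abstract}

\noindent\textbf{Keywords:} consensus-ADMM, iteration complexity, Lyapunov
function, quadratically constrained quadratic program

\section{Introduction}

The consensus-ADMM of Huang and Sidiropoulos \cite{HS} splits a quadratically
constrained quadratic program (QCQP) into subproblems with one constraint each.
These can be solved exactly and in parallel, even when they are nonconvex. The
convergence statement in \cite{HS} is conditional, because it assumes among
other things that successive differences of the iterates vanish.

Huang, So and Zoubir \cite{HSZ} state that, for a large penalty $\rho$, the
augmented Lagrangian is non-increasing and the successive differences do vanish.
Their threshold for $\rho$ contains a constant $C_0$ for which the scaled dual
variables must satisfy
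\begin{equation}\label{old}
\sum_{i=1}^m\|\bu_i^{k+1}-\bu_i^k\|^2\le
C_0\Big\|\sum_{i=1}^m(\bu_i^{k+1}-\bu_i^k)\Big\|^2\qquad\text{for all }k.
\end{equation}
With two or more constraints, \eqref{old} is a hypothesis on the unknown
trajectory. The second conclusion also needs a lower bound on the augmented
Lagrangian, which \cite{HSZ} supports by simulation. The standard nonconvex
theory \cite{HLR,LP,WYZ} does not supply these facts, since it requires a smooth
block that determines the whole dual variable. The results in \cite{Har,XYL} are
local.

The closest work is that of Lin, Yang, Chen and Ma \cite{LYCM}. For problems
with one prox-regular constraint set and a Lipschitz nonsmooth term, they prove
convergence of fixed-penalty ADMM with complexity $O(\varepsilon^{-2})$ under a
primal--dual error bound called graph subtransversality. They also show that
convergence can fail under H\"older versions of that bound. Other guarantees
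change the algorithm. Complexity $O(\varepsilon^{-3})$ is obtained in
\cite{Yuan,Deng} with increasing penalties and modified updates, and a smoothed
proximal term is added in \cite{ZL}. Atenas and Solodov \cite{AS} show that
bounded iterates of splitting methods with vanishing steps accumulate at
stationary points. Their functions are locally Lipschitz, which excludes the
indicator functions that occur here.

This paper finds what the unmodified method achieves when neither \eqref{old}
nor an error bound is available. Under the Mangasarian--Fromovitz constraint
qualification (MFCQ) and from a feasible start, we prove the following.
\begin{itemize}
\item The iterates, the multipliers and the augmented Lagrangian are bounded,
and a Lyapunov function decreases up to an error $O(\rho^{-3})$ per iteration.
\item In long-run root mean square, the KKT residual is $O(\rho^{-1})$ and the
successive differences are $O(\rho^{-3/2})$. Both orders are optimal. In
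particular, the claim that successive differences vanish for large $\rho$ is
false in general, even for a positive definite objective.
\item Arbitrarily slow unbounded growth of the penalty removes these errors.
\end{itemize}
Where the error bound of \cite{LYCM} applies, it gives a better rate than ours.
To our knowledge, no sharp bound was known without it.

The proof compares each iterate with an exponentially weighted average over all
earlier iterates. Such averages are part of the algorithm in \cite{ZL}, and they
certify stationarity in \cite{ZC}. Here they occur only in the analysis.
Summation by parts of the dual increments and an exit argument for a level set
are also used in \cite{LYCM}. Our treatment of summable errors in the
\L{}ojasiewicz argument follows the approach of \cite{LMQ}.

Section \ref{s2} states the problem and the algorithm. Section \ref{s3} contains
the theorem and its proof, Section \ref{s4} gives the matching examples, and
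Section \ref{s5} concludes.

\textit{Notation:} We regard $\mathbb C^n$ as a real space with inner product
$\langle\ba,\bb\rangle=\Re\{\ba^\HH\bb\}$ and norm $\|\cdot\|$. Matrices carry
the spectral norm. We write $\z=(\z_1,\dots,\z_m)$ for a stacked vector, and
$\hx=(\x,\dots,\x)$ for $m$ copies of $\x$. Superscripts on vectors are
iteration indices. The positive constants $c$, $C$ and those in $O(\cdot)$ may
change from line to line. They never depend on the iteration index, the
penalties or the starting point.

\section{Problem Statement and Consensus-ADMM}\label{s2}

Let $\A_0,\dots,\A_m$ be Hermitian, possibly indefinite, and let
$\mathcal I,\mathcal E$ partition $\{1,\dots,m\}$. Consider
\begin{equation}\label{qcqp}
\min_{\x\in\mathbb C^n}\ f(\x)=\x^\HH\A_0\x-2\Re\{\bb_0^\HH\x\}\quad
\text{s.t.}\quad g_i(\x)\le0\ (i\in\mathcal I),\quad g_i(\x)=0\ (i\in\mathcal E),
\end{equation}
where $g_i(\x)=\x^\HH\A_i\x-2\Re\{\bb_i^\HH\x\}-c_i$. Let $\mathcal C_i$ be the
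set defined by the $i$-th constraint. The half gradients are
$\h_i(\x)=\A_i\x-\bb_i$ for $0\le i\le m$. The algorithm is derived in three
steps.

Step i): Introduce copies $\z_i\in\mathcal C_i$ and impose $\z_i=\x$.

Step ii): With dual variables $\y_i=\rho\bu_i$, form the augmented Lagrangian
\[
\mathcal L_\rho(\x,\z,\y)=f(\x)+2\langle\y,\z-\hx\rangle+\rho\|\z-\hx\|^2 .
\]

Step iii): Choose penalties with $0\le\rho_{k+1}-\rho_k\le1$, put
$\gamma_k=1/\rho_k$, and iterate
\begin{subequations}\label{admm}
\begin{align}
\z_i^{k+1}&\in\arg\min_{\z_i\in\mathcal C_i}
 \|\z_i-\x^k+\gamma_{k+1}\y_i^k\|^2,\label{zstep}\\
\x^{k+1}&=(\A_0+m\rho_{k+1}\I)^{-1}
 \Big[\bb_0+\sum_{i=1}^m(\rho_{k+1}\z_i^{k+1}+\y_i^k)\Big],\label{xstep}\\
\y_i^{k+1}&=\y_i^k+\rho_{k+1}(\z_i^{k+1}-\x^{k+1}).\label{ystep}
\end{align}
\end{subequations}
Any minimizer may be taken in \eqref{zstep}. Our main case is
$\rho_k\equiv\rho$, which is exactly the iteration of \cite{HSZ}. We write
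$\bu^k=\gamma_k\y^k$ and $\mathcal L^k=\mathcal L_{\rho_k}(\x^k,\z^k,\y^k)$.

Call $\bl\in\mathbb R^m$ \emph{admissible} if $\lambda_i\ge0$ for
$i\in\mathcal I$. The KKT residual is
\[
\Res(\x)=\inf_{\bl\text{ admissible}}
\Big\{\Big\|\h_0(\x)+\sum_i\lambda_i\h_i(\x)\Big\|+\sum_i|\lambda_ig_i(\x)|\Big\}
+\sum_{i\in\mathcal I}\max\{g_i(\x),0\}+\sum_{i\in\mathcal E}|g_i(\x)|.
\]
MFCQ holds at a feasible $\x$ if $\bl=\mathbf0$ is the only admissible vector
with $\sum_i\lambda_i\h_i(\x)=\mathbf0$ and $\lambda_ig_i(\x)=0$ for all $i$.

\begin{assumption*}
For some $\ell_0<\ell$, the set
$\mathcal S=\{\x\text{ feasible}:f(\x)\le\ell\}$ is compact and MFCQ holds on it.
The iteration starts from a feasible $\x^0$ with $f(\x^0)\le\ell_0$, and from
$\y^0=\mathbf0$, $\z^0=\hx^0$.
\end{assumption*}

This is the initialization used in the experiments of \cite{HSZ}. Compactness is
automatic if $\A_0\succ0$. MFCQ is automatic for constraints
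$\x^\HH\M_i\x\ge1$, since complementarity then gives
$\langle\x,\sum_i\lambda_i\h_i(\x)\rangle=-\sum_i\lambda_i$. Hence every
multicast beamforming problem $\min\{\|\x\|^2:\x^\HH\M_i\x\ge1\ \forall i\}$ is
covered, from every feasible start.

\section{Convergence Analysis}\label{s3}

For $k\ge1$ define
\[
\p^k=\hx^k-\hx^{k-1},\qquad \q^k=\z^k-\hx^k=\gamma_k(\y^k-\y^{k-1}),\qquad
D_k^2=\|\p^k\|^2+\|\q^k\|^2,
\]
and let $\q^0=\mathbf0$. As observed in \cite{HSZ}, \eqref{xstep} and
\eqref{ystep} give
\begin{equation}\label{sum}
\sum_{i=1}^m\y_i^k=\h_0(\x^k),\qquad k\ge1.
\end{equation}

\begin{remark}
Identity \eqref{sum} controls only the sum of the dual variables, and the
individual ones can oscillate forever. We therefore use cancellation instead of
\eqref{old}. Each $\q^k$ is $O(\rho^{-1})$, but a weighted average over about
$\rho$ iterations is $O(\rho^{-2})$.
\end{remark}

\begin{theorem*}
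Under the Assumption there are $\rho_*,c,C>0$, depending only on the data of
\eqref{qcqp} and on $\ell_0,\ell$, such that the following holds whenever
$\rho_0\ge\rho_*$.
\begin{itemize}
\item[(a)] The sequences $\x^k,\z^k,\y^k,\mathcal L^k$ and the sequence $\Psi_k$
defined in \eqref{psi} are bounded by $C$, and
\[
\Psi_{k+1}\le\Psi_k-\frac{c}{\rho_k}\Res(\x^k)^2-D_{k+1}^2+\frac{C}{\rho_k^3},
\qquad k\ge1.
\]
\item[(b)] If $\rho_k\equiv\rho$, then for every $K\ge1$,
\begin{equation}\label{main}
\frac1K\sum_{k=1}^K\Res(\x^k)^2\le C\Big(\frac\rho K+\frac1{\rho^2}\Big),\qquad
\frac1K\sum_{k=1}^KD_{k+1}^2\le C\Big(\frac1K+\frac1{\rho^3}\Big).
\end{equation}
Moreover, $\limsup_k\Res(\x^k)\le C\rho^{-1/3}$.
\item[(c)] If $\rho_k\to\infty$, then $D_k\to0$, $\Res(\x^k)\to0$,
$\mathcal L^k$ converges, and every limit point of $\x^k$ is a KKT point. If
$\rho_k=\rho_0+k^\beta$ with $1/2<\beta<1$, then $\x^k$ converges.
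\end{itemize}
\end{theorem*}

In particular, a fixed $\rho$ of order $1/\varepsilon$ gives an iterate with
$\Res(\x^k)\le\varepsilon$ within $\lceil\rho^3\rceil=O(\varepsilon^{-3})$
iterations.

\begin{proof}
Fix $K\ge1$ and suppose for the moment that
\begin{equation}\label{hyp}
f(\x^j)\le\ell\qquad(0\le j<K).
\end{equation}
This holds for $K=1$, and we shall show that it passes from $K$ to $K+1$. We use
three lemmas, which are proved below from \eqref{hyp} and independently of the
present argument.

Lemma \ref{bounded} gives a constant $B$ and admissible vectors $\bl^k$ such
that, for $1\le k\le K$,
\begin{gather}
\y_i^k+\rho_k(\x^k-\x^{k-1})=-\lambda_i^k\h_i(\z_i^k),\qquad
\lambda_i^kg_i(\z_i^k)=0,\label{normal}\\
\dist(\x^k,\mathcal S)\le1,\qquad\|\bl^k\|+\|\y^k\|+\rho_kD_k\le B.\label{bounds}
\end{gather}
If $\z_i\in\mathcal C_i$, then $\lambda_i^k[g_i(\z_i)-g_i(\z_i^k)]\le0$.
Expanding $g_i$ at $\z_i^k$ shows that \eqref{normal} alone implies
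\begin{equation}\label{prox}
2\langle\y^k+\rho_k\p^k,\z^k-\z\rangle\le
\max_i\|\A_i\|\,\|\bl^k\|\,\|\z^k-\z\|^2
\qquad(\z\in\mathcal C_1\times\dots\times\mathcal C_m).
\end{equation}

\smallskip\noindent\emph{The Lyapunov function.}
Let $\tau\ge4$ be a constant, to be fixed before $\rho_*$. We take
$\rho_*\ge2\tau$, so that $\alpha_k=\tau\gamma_k\le1/2$. For a sequence $(s_j)$,
define averages over the index $j$ by
\[
\E_0s_j=s_0,\qquad\E_ks_j=(1-\alpha_k)\E_{k-1}s_j+\alpha_ks_k.
\]
Thus $\E_ks_j=\sum_{j=0}^k\pi_{kj}s_j$, with positive weights of sum one. Put
\begin{equation}\label{psi}
\begin{gathered}
Q_k=\E_k\|\hx^k-\hx^j\|^2,\qquad R_k^2=Q_k+\pi_{k0}^2,\\
\Psi_k=\E_kf(\x^j)+\tau Q_k+\tau\|\bu^k\|^2+\pi_{k0}^2/\tau .
\end{gathered}
\end{equation}

Let $1\le k<K$. Write $\rho,\gamma,\alpha$ for the values at index $k+1$, and set
$Q'=\E_k\|\hx^{k+1}-\hx^j\|^2$, so that $Q_{k+1}=(1-\alpha)Q'$. Apply
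\eqref{prox} at index $k+1$ with $\z=\z^j$, and average over $j\le k$. The left
side is the sum of
\begin{align*}
T_1&=2\E_k\langle\y^{k+1},\hx^{k+1}-\hx^j\rangle,\\
T_2&=2\rho\,\E_k\langle\p^{k+1},\hx^{k+1}-\hx^j\rangle,\\
T_3&=2\langle\y^{k+1}+\rho\p^{k+1},\q^{k+1}-\E_k\q^j\rangle .
\end{align*}
By \eqref{sum} and the expansion of $f$ at $\x^{k+1}$,
\[
T_1\ge f(\x^{k+1})-\E_kf(\x^j)-\|\A_0\|Q'.
\]
Expanding squares gives $T_2=\rho(Q'-Q_k+\|\p^{k+1}\|^2)$. For $T_3$, Lemma
\ref{avg} gives $\E_k\q^j=O(\gamma^2)$, while \eqref{sum} gives
\[
\rho\langle\p^{k+1},\q^{k+1}\rangle
=(\x^{k+1}-\x^k)^\HH\A_0(\x^{k+1}-\x^k)=O(\gamma^2).
\]
Therefore
\[
T_3=\gamma(\|\y^{k+1}\|^2-\|\y^k\|^2)+\rho\|\q^{k+1}\|^2+O(\gamma^2).
\]
On the right side of \eqref{prox} we use
$\|\z^{k+1}-\z^j\|^2\le2\|\hx^{k+1}-\hx^j\|^2+8B^2\gamma_j^2$, together with
$\E_k\gamma_j^2\le2\gamma_k^2$ from Lemma \ref{avg}. Multiplying by
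$\alpha=\tau\gamma$ and using $\gamma\le\gamma_k$, we obtain
\[
\E_{k+1}f(\x^j)-\E_kf(\x^j)
+\tau\big(Q'-Q_k+D_{k+1}^2+\|\bu^{k+1}\|^2-\|\bu^k\|^2\big)
\le C_1\alpha Q'+O(\gamma^3).
\]
Here $C_1$ depends only on $B$ and the data, and not on $\tau$. Take
$\tau\ge C_1+1$. Since
\[
Q'=Q_{k+1}+\alpha Q',\qquad Q'\ge Q_k/2-B^2\gamma^2,\qquad
\pi_{k0}^2-\pi_{k+1,0}^2\ge\alpha\pi_{k0}^2,
\]
we arrive at
\begin{equation}\label{descent}
\Psi_{k+1}\le\Psi_k-\gamma_{k+1}R_k^2-D_{k+1}^2+C_2\gamma_k^3\qquad(1\le k<K).
\end{equation}

\smallskip\noindent\emph{The iterates stay below the level $\ell$.}
Consider the real polynomial
\[
P(\x,\w)=f(\x)+\sum_{i\in\mathcal I}w_i^2g_i(\x)+\sum_{i\in\mathcal E}w_ig_i(\x),
\qquad\w\in\mathbb R^m.
\]
A polynomial has finitely many critical values \cite{BCR}. Let $\mathcal V$ be a
nonempty finite set containing those of $P$. The gradient inequality of
\L{}ojasiewicz \cite{Loj} says that near any point $\bv_0$ one has
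$|P-P(\bv_0)|^\theta\le C\|\nabla P\|$ for some $\theta<1$. By a finite covering,
$\dist(P,\mathcal V)^\theta\le C\|\nabla P\|$ on any given compact set, for some
$\theta\in[2/3,1)$. Lemma \ref{resid} then yields
\begin{equation}\label{loj}
\dist(\Psi_k,\mathcal V)^\theta\le C(R_k+\gamma_k^\theta)\qquad(1\le k\le K).
\end{equation}
The same holds for each larger $\theta<1$.

If $\Psi_{k+1}>\Psi_k$, then \eqref{descent} forces $R_k=O(\gamma_k)$ and
$\Psi_{k+1}-\Psi_k=O(\gamma_k^3)$. By \eqref{loj},
\begin{equation}\label{cross}
\Psi_k\le t<\Psi_{k+1}\quad\Longrightarrow\quad\dist(t,\mathcal V)\le C_3\gamma_k .
\end{equation}
Choose $\ell_1\in(\ell_0,\ell)\setminus\mathcal V$. Let $L_f$ be a Lipschitz
constant of $f$ on $\{\x:\dist(\x,\mathcal S)\le1\}$. Fix
$\tau\ge\max\{4,C_1+1\}$ so that $\ell_0+1/\tau<\ell_1$ and
$\ell_1+L_f^2/(4\tau)\le\ell$. Then take $\rho_*$ so large that
\[
\Psi_1\le\ell_0+1/\tau+O(\gamma_0^2)\le\ell_1,\qquad
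C_3\gamma_0<\dist(\ell_1,\mathcal V).
\]
By \eqref{cross}, $\Psi_K\le\ell_1$. Consequently
\[
f(\x^K)\le\E_Kf(\x^j)+L_f\sqrt{Q_K}\le\Psi_K+L_f^2/(4\tau)\le\ell .
\]
So \eqref{hyp}, and all the estimates above, hold for every $K$.

Boundedness now follows from \eqref{bounds}. Lemma \ref{resid} gives
$\Res(\x^k)\le C(R_k+\gamma_k)$, so \eqref{descent} proves (a). Summing (a) over
$k$ proves \eqref{main}.

\smallskip\noindent\emph{The limiting residual.}
Let $\gamma_\infty=\lim_k\gamma_k$. Every level strictly between
$\liminf\Psi_k$ and $\limsup\Psi_k$ is crossed upwards infinitely often. Hence
\eqref{cross} gives
\begin{equation}\label{osc}
\limsup_k\Psi_k-\liminf_k\Psi_k\le2|\mathcal V|C_3\gamma_\infty .
\end{equation}
From \eqref{psi} and \eqref{bounds} we also have
\[
R_{k+1}\ge(1-\alpha_{k+1})(R_k-\|\p^{k+1}\|)\ge R_k-C_4\gamma_{k+1}.
\]
Suppose that $R_k\ge2\eta$ for infinitely many $k$, where
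$\eta>2\sqrt{C_2}\,\gamma_\infty$. For such a $k$, let $l$ be the first index with
$\sum_{j=k}^{l-1}\gamma_{j+1}\ge\eta/C_4$. It exists because $\rho_j\le\rho_0+j$.
Then $R_j\ge\eta$ for $k\le j<l$. For large $k$, \eqref{descent} gives
$\Psi_k-\Psi_l\ge\eta^3/(2C_4)$. Comparison with \eqref{osc} shows that
\[
\limsup_kR_k\le C\gamma_\infty^{1/3}.
\]
This completes (b).

If $\gamma_\infty=0$, then $\Psi_k$ converges, and $R_k$, $D_k$ and $\Res(\x^k)$
tend to zero. Also $\mathcal L^k=\Psi_k+O(R_k+\gamma_k)$ converges. The
multipliers in Lemma \ref{resid} are bounded, so all limit points are KKT points.

\smallskip\noindent\emph{Convergence of the whole sequence.}
Let $\rho_k=\rho_0+k^\beta$ with $1/2<\beta<1$, and choose $\theta$ in
\eqref{loj} with $\beta(1+\theta)>1$. By \eqref{loj}, the limit $v$ of $\Psi_k$
lies in $\mathcal V$. By \eqref{descent},
\[
\Theta_k=\Psi_k-v+2C_2\sum_{j\ge k}\gamma_j^3
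\]
decreases strictly to zero, and $\Theta_k-\Theta_{k+1}\ge\gamma_{k+1}R_k^2$. The
tail sum is $O(k^{1-3\beta})=O(\gamma_k)$, so
$\Theta_k^\theta\le C(R_k+\gamma_k^\theta)$ for large $k$. By concavity,
\[
\Theta_k^{1-\theta}-\Theta_{k+1}^{1-\theta}
\ge\frac{c\gamma_kR_k^2}{R_k+\gamma_k^\theta}\ge c\gamma_k(R_k-\gamma_k^\theta).
\]
Hence $\sum_k\gamma_kR_k<\infty$. The averages $\bar\x^k=\E_k\x^j$ satisfy
$\|\x^k-\bar\x^k\|\le R_k\to0$ and
\[
\|\bar\x^{k+1}-\bar\x^k\|=\alpha_{k+1}\|\x^{k+1}-\bar\x^k\|
\le C\gamma_k(R_k+\gamma_k).
\]
The right side is summable. Thus $\bar\x^k$ converges, and so does $\x^k$.
\end{proof}

\begin{lemma}\label{bounded}
There is a constant $B$ such that, if $\rho_0$ is large enough, \eqref{hyp}
implies \eqref{normal} and \eqref{bounds} for $1\le k\le K$. Neither $B$ nor the
threshold for $\rho_0$ depends on $K$ or $\tau$.
\end{lemma}

\begin{proof}
There are $\delta,\sigma>0$ with the following property. Suppose that
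$\dist(\x,\mathcal S)\le2$, $f(\x)\le\ell+\delta$, $\z_i\in\mathcal C_i$ and
$\|\z_i-\x\|\le\delta$ for all $i$. Then
\begin{equation}\label{mfcq}
\dist(\x,\mathcal S)\le1\quad\text{and}\quad
\Big\|\sum_i\lambda_i\h_i(\z_i)\Big\|\ge\sigma\|\bl\|
\end{equation}
for all admissible $\bl$ with $\lambda_ig_i(\z_i)=0$ for every $i$. Indeed,
counterexamples with $\delta,\sigma\to0$ would have a limit point in
$\mathcal S$, and their normalized multipliers would contradict MFCQ there.

Put $\ba^k=\rho_k\p^k$, $\bd^k=\y^k-\y^{k-1}$, $r_k=\rho_kD_k$ and $r_0=0$. We
first bound one step, assuming $\dist(\x^k,\mathcal S)\le1$ and $k<K$. Let
\[
\mathbf n=\rho_{k+1}(\hx^k-\z^{k+1})-\y^k=-(\y^{k+1}+\ba^{k+1}).
\]
Since $\z^k$ is feasible in \eqref{zstep}, we have
$\|\mathbf n\|\le\|\y^k\|+2r_k$. By \eqref{sum},
\[
(\A_0+m\rho_{k+1}\I)(\x^{k+1}-\x^k)=-\h_0(\x^k)-\sum_i\mathbf n_i .
\]
For $\rho_0\ge1+2\|\A_0\|$ it follows that
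\begin{equation}\label{onestep}
r_{k+1}+\|\y^{k+1}\|\le C(1+r_k+\|\y^k\|).
\end{equation}
If $\rho_0$ is large compared with the right side, then \eqref{mfcq} applies to
$(\x^{k+1},\z^{k+1})$. In particular $\h_i(\z_i^{k+1})\ne\mathbf0$ for each active
constraint, so the Lagrange rule for \eqref{zstep} gives \eqref{normal} at index
$k+1$. Summing \eqref{normal} over $i$ and using \eqref{sum} and \eqref{mfcq}
bounds $\bl^{k+1}$, and then $\y^{k+1}$:
\begin{equation}\label{kappa}
\|\bl^{k+1}\|+\|\y^{k+1}\|\le\kappa(1+r_{k+1}).
\end{equation}
Here $\kappa\ge1$ depends only on the data, $\mathcal S$, $\delta$ and $\sigma$.

It remains to bound $r_k$ uniformly. Set
$W_k=6\kappa^2r_k^2-\langle\y^k,\bd^k\rangle$. By \eqref{kappa},
\[
r_k^2-1\le W_k\le8\kappa^2r_k^2+1 .
\]
Let $H$ bound $\|\h_0\|$ on $\{\x:\dist(\x,\mathcal S)\le1\}$. By
\eqref{onestep}, there is a constant $B_1\ge16\kappa^2(H^2+2)+1$ with
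$W_k\le B_1$ for $1\le k\le\min\{2,K\}$.

Suppose that $W_k\le B_1$ for some $2\le k<K$. By \eqref{onestep} and
\eqref{kappa}, $r$, $\y$ and $\bl$ at indices $k$ and $k+1$ are bounded in terms
of $B_1$. Omit the index $k$ and mark $k+1$ by a prime. Write $o(1)$ for terms of
size at most $C(B_1)/\rho_0$. Then $\rho'(\z'-\z)=\ba'+\bd'-\bd+o(1)$, and
\eqref{prox} at the two indices gives
\begin{equation}\label{two}
\langle\y'+\ba',\ba'+\bd'-\bd\rangle\le o(1),\qquad
-\langle\y+\ba,\ba'+\bd'-\bd\rangle\le o(1).
\end{equation}
By \eqref{sum}, $\sum_i\bd_i$ and $\sum_i\bd_i'$ are $o(1)$. So the inner product
of $\ba$ or $\ba'$ with $\bd$ or $\bd'$ is $o(1)$. Let
$e^2=\|\ba'-\ba\|^2+\|\bd'-\bd\|^2$. Adding the inequalities in \eqref{two} gives
\begin{equation}\label{firm}
r'^2-r^2+e^2\le o(1).
\end{equation}
The first of them alone gives $\|\ba'\|^2\le Hr'+\|\y'\|e+o(1)$. In addition,
\[
\|\bd'\|^2=\langle\y',\bd'\rangle-\langle\y,\bd\rangle-\langle\y,\bd'-\bd\rangle,
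\qquad\|\y\|+\|\y'\|\le\kappa(2+2r'+e).
\]
These three relations and Young's inequality yield
\[
\tfrac12r'^2\le H^2+1+6\kappa^2e^2
+\langle\y',\bd'\rangle-\langle\y,\bd\rangle+o(1).
\]
With \eqref{firm}, this gives $W'\le W-r'^2/2+H^2+2$ for large $\rho_0$. Either
$W'\le W$, or $r'^2\le2(H^2+2)$. In both cases $W'\le B_1$, which closes the
induction.
\end{proof}

\begin{lemma}\label{avg}
For $1\le k\le K$ we have $\E_k\gamma_j^2\le2\gamma_k^2$ and
$\|\E_k\q^j\|\le2B\tau\gamma_k^2$. If $s_j-s_{j-1}=O(\gamma_j)$, then
\begin{equation}\label{parts}
\sum_{j=1}^k\pi_{kj}\rho_j(s_j-s_{j-1})=\tau(s_k-\E_ks_j)+O(\gamma_k).
\end{equation}
\end{lemma}

\begin{proof}
The penalties satisfy $\gamma_k\ge(1-\gamma_k)\gamma_{k-1}$. Since $\tau\ge4$,
the first claim follows by induction from
\[
2(1-\tau\gamma_k)\gamma_{k-1}^2+\tau\gamma_k^3
\le2\big(1-(\tau-2)\gamma_k\big)\gamma_k^2+\tau\gamma_k^3\le2\gamma_k^2 .
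\]
Let $\omega_j=\sum_{l\le j}\pi_{kl}=\prod_{l=j+1}^k(1-\alpha_l)$, so that
$\pi_{kj}=\alpha_j\omega_j$ for $j\ge1$. The numbers
$\pi_{kj}\gamma_j=\tau\gamma_j^2\omega_j$ are nondecreasing in $j\ge1$, because
$(1-\gamma_j)^2\ge1-\alpha_j$. Summation by parts in
$\E_k\q^j=\sum_{j\ge1}\pi_{kj}\gamma_j(\y^j-\y^{j-1})$ gives the second claim.
Finally,
\[
\pi_{kj}\rho_j=\tau(\omega_{j-1}+\pi_{kj}),\qquad
\sum_{j=1}^k\omega_{j-1}(s_j-s_{j-1})=s_k-\E_ks_j,
\]
and $\E_k\gamma_j\le\sqrt2\gamma_k$. This proves \eqref{parts}.
\end{proof}

\begin{lemma}\label{resid}
Let $\bl^0=\mathbf0$ and $\bar\bl^k=\E_k\bl^j$. Put
$w_i^k=(\bar\lambda_i^k)^{1/2}$ for $i\in\mathcal I$ and $w_i^k=\bar\lambda_i^k$
for $i\in\mathcal E$. For $1\le k\le K$,
\[
\Res(\x^k)+\|\nabla P(\x^k,\w^k)\|\le C(R_k+\gamma_k),\qquad
|P(\x^k,\w^k)-\Psi_k|\le C(R_k^{3/2}+\gamma_k).
\]
The bound on $\Res(\x^k)$ is achieved with the multiplier $\bar\bl^k$.
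\end{lemma}

\begin{proof}
For $j\ge1$, relations \eqref{sum}, \eqref{normal} and \eqref{bounds} give
\begin{equation}\label{stat}
\h_0(\x^j)+\sum_i\lambda_i^j\h_i(\x^j)=-m\rho_j(\x^j-\x^{j-1})+O(\gamma_j),
\qquad\lambda_i^jg_i(\x^j)=O(\gamma_j).
\end{equation}
Replacing $\x^j$ by $\x^k$ on the left costs $O(\|\x^k-\x^j\|)$. Average over
$j$ and use \eqref{parts} with $s_j=\x^j$. The index $j=0$ contributes
$O(\pi_{k0})$. Thus
\[
\h_0(\x^k)+\sum_i\bar\lambda_i^k\h_i(\x^k)=O(R_k+\gamma_k).
\]
The constraint violation of $\x^k$ is $O(\gamma_k)$, because
$\z_i^k\in\mathcal C_i$. If $\lambda_i^j\ne0$, then $g_i(\z_i^j)=0$, and so
$|g_i(\x^k)|\le C(\|\x^k-\x^j\|+\gamma_j)$. Averaging gives
\[
|\bar\lambda_i^kg_i(\x^k)|\le C(R_k+\gamma_k),\qquad
|\bar\lambda_i^k|\,g_i(\x^k)^2\le C(R_k^2+\gamma_k^2).
\]
These estimates prove the first inequality.

For the second, note that
$P(\x^k,\w^k)=\E_k[f(\x^k)+\sum_i\lambda_i^jg_i(\x^k)]$. Put
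$s_j=\|\hx^k-\hx^j\|^2$. For $j\ge1$, expansion at $\x^j$ and \eqref{stat} show
that the bracket equals
\[
f(\x^j)-2\rho_j\langle\p^j,\hx^k-\hx^j\rangle+O(s_j+\gamma_j)
=f(\x^j)+\rho_j(s_j-s_{j-1})+O(s_j+\gamma_j).
\]
For $j=0$ it equals $f(\x^0)+O(\sqrt{s_0})$, and
$\pi_{k0}\sqrt{s_0}\le\sqrt{\pi_{k0}Q_k}\le R_k^{3/2}$. By \eqref{parts},
\[
P(\x^k,\w^k)=\E_kf(\x^j)+O(Q_k+R_k^{3/2}+\gamma_k).
\]
The claim follows because $R_k$ is bounded.
\end{proof}

\begin{remark}
Hypothesis \eqref{old} can be replaced by a test made during the run. Start with
$\rho_0\ge\rho_*$. Set $\rho_{k+1}=\rho_k+1$ if $k\ge2$ and
$\|\q^k\|>\|\p^k\|/2$, and $\rho_{k+1}=\rho_k$ otherwise. Then successive
differences always vanish and every limit point is a KKT point. If there are
infinitely many increases, this is part (c). Otherwise the penalty is eventually
a constant $\rho$, and the decomposition used in \cite{HSZ} gives, for large $k$,
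\[
\mathcal L^{k+1}-\mathcal L^k
\le2\rho\|\q^{k+1}\|^2-(m\rho-\|\A_0\|)\|\x^{k+1}-\x^k\|^2
\le-(m\rho/2-\|\A_0\|)\|\x^{k+1}-\x^k\|^2 .
\]
Since $\mathcal L^k$ is bounded, $D_k\to0$, and we can pass to the limit in
\eqref{sum} and \eqref{normal}. If \eqref{old} holds for the fixed-penalty run
and $\rho_0\ge2\|\A_0\|\sqrt{C_0/m}$, then \eqref{sum} shows that the penalty is
never increased.
\end{remark}

\section{Worst-Case Examples}\label{s4}

We now prove that the terms $\rho^{-2}$ and $\rho^{-3}$ in \eqref{main} cannot be
lowered. The penalty is fixed and $\gamma=1/\rho$. The first example is one
problem that works for all large $\rho$. It was suggested by the example of
Anitescu \cite{Ani}, in which MFCQ holds but no augmented Lagrangian is locally
convex.

\begin{proposition}\label{ex1}
There are real symmetric $5\times5$ matrices $\M_1,\M_2,\M_3$ and $c>0$ with the
following property. For every large $\rho$, the problem
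\[
\min\ \|\x\|^2\quad\text{s.t.}\quad\x^\HH\M_j\x\ge1,\quad j=1,2,3,
\]
has a feasible start with $\|\x^0\|^2\le2$ for which
\[
\Res(\x^k)\ge c/\rho\quad\text{and}\quad\|\x^{k+1}-\x^k\|\ge c/\rho^2
\qquad\text{for all }k\ge2.
\]
\end{proposition}

\begin{proof}
We construct a differential equation with a stable periodic orbit, and then a
QCQP on which \eqref{admm} discretizes it.

\smallskip\noindent\emph{The periodic orbit.}
Identify $\Xi\in\mathbb R^4$ with $(\xi,\eta)\in\mathbb C^2$. For a large constant
$\nu$, define
\[
\varphi(\Xi)=-|\xi|^2+16\nu^2|\eta|^2,\qquad\psi(\Xi)=\xi^2/2+\nu\xi\eta .
\]
For $\Lambda\in\mathbb C$ let
\[
\F(\Xi,\Lambda)=-\nabla_\Xi\big(\varphi/2+\Re\{\bar\Lambda\psi\}\big)
=\big(\xi-\Lambda(\bar\xi+\nu\bar\eta),\ -16\nu^2\eta-\nu\Lambda\bar\xi\big),
\]
where bars denote complex conjugates. Consider
\begin{equation}\label{ode}
\dot\Xi=\F(\Xi,\Lambda),\qquad\dot\Lambda=\psi(\Xi).
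\end{equation}
Where $\xi\ne0$, put $s=\log|\xi|$, $U=\Lambda\bar\xi/\xi$, $Z=\nu\eta/\xi$ and
$\epsilon=1/(16\nu^2)$. With $\chi=\dot\xi/\xi=1-U(1+\bar Z)$, these variables
satisfy
\begin{equation}\label{reduced}
\dot s=\Re\chi,\qquad\dot U=e^{2s}(\tfrac12+Z)-2\mathrm iU\Im\chi,\qquad
\epsilon\dot Z=-Z-U/16-\epsilon\chi Z .
\end{equation}
At $\epsilon=0$ we have $Z=-U/16$. Writing $U=a+\mathrm ib$, we get
\[
\dot s=1-a+\frac{a^2+b^2}{16},\qquad
\dot a=e^{2s}\Big(\frac12-\frac a{16}\Big)-2b^2,\qquad
\dot b=2ab-\frac{e^{2s}b}{16}.
\]
The point $(s,a,b)=(\log8,2,2\sqrt3)$ is an equilibrium, with Jacobian
\[
\begin{pmatrix}0&-3/4&\sqrt3/4\\48&-4&-8\sqrt3\\-16\sqrt3&4\sqrt3&0\end{pmatrix}.
\]
The characteristic polynomial is $\mu^3+4\mu^2+144\mu+192$. Its roots have
negative real parts by the Routh--Hurwitz test, since $4\cdot144>192$. By the
implicit function theorem, \eqref{reduced} has a nearby equilibrium for small
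$\epsilon>0$. As $\epsilon\to0$, three eigenvalues of its linearization tend to
these roots, and the other two are $(-1+o(1))/\epsilon$ \cite[Ch.~2]{KKO}. So it
is exponentially stable for large $\nu$. At this equilibrium, $|U|\to4$ and
$\chi\to-2\sqrt3\,\mathrm i$ as $\nu\to\infty$. It therefore corresponds to a
periodic orbit $\Gamma$ of \eqref{ode}.

For large $\nu$ and $(\Xi,\Lambda)\in\Gamma$, no $\tilde\Lambda\in\mathbb C$
satisfies $\F(\Xi,\tilde\Lambda)=\mathbf0$. Indeed, the second component vanishes
only if $\tilde\Lambda\bar\xi/\xi=-16Z$. The first component is then
$\xi(1+16Z(1+\bar Z))$, and the factor after $\xi$ tends to $-2\sqrt3\,\mathrm i$.

Fix such a $\nu$, with $|U|<4.4$, and a point $(\Xi_0,\Lambda_0)\in\Gamma$. A
quadratic Lyapunov function for the equilibrium of \eqref{reduced} gives a smooth
function $\mathcal W\ge0$ near $\Gamma$. It vanishes exactly on $\Gamma$, and
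$\dot{\mathcal W}\le-c\mathcal W$ along \eqref{ode}. The map
$\tilde\Lambda\mapsto\F(\Xi,\tilde\Lambda)$ is affine, with injective linear part
when $\xi\ne0$. Hence, on a small compact sublevel set $\mathcal N$ of
$\mathcal W$,
\begin{equation}\label{tube}
|\Lambda-\Lambda_0|\le9,\qquad
\inf_{\tilde\Lambda\in\mathbb C}\|\F(\Xi,\tilde\Lambda)\|\ge c>0 .
\end{equation}

\smallskip\noindent\emph{The QCQP.}
Let $\omega=e^{2\pi\mathrm i/3}$. Define real symmetric matrices by
\[
\Xi^\TT\G_j\Xi=3\varphi(\Xi)
+6\Re\big\{\overline{(\Lambda_0+20\omega^j)}\,\psi(\Xi)\big\},\qquad
\M_j=\operatorname{diag}(1,\I-\G_j).
\]
For real $\mu_j$ with $\sum_j\mu_j=1$, direct calculation gives
\begin{equation}\label{ident}
\sum_j\mu_j\G_j\Xi=-3\F\Big(\Xi,\Lambda_0+20\sum_j\mu_j\omega^j\Big),\qquad
\sum_j\omega^j\,\Xi^\TT\G_j\Xi=180\,\psi(\Xi).
\end{equation}
Let $N=\sqrt{1800}$ and $\x^0=(1+C\gamma^2,\gamma\Xi_0/N)$, with $C$ large enough
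for feasibility. The Assumption holds with $\ell_0=2$ and $\ell=3$. So
\eqref{normal} and \eqref{bounds} hold for all $k\ge1$, and
\begin{equation}\label{exnormal}
\y_j^k=\lambda_j^k\M_j\z_j^k-\rho(\x^k-\x^{k-1}),\qquad\sum_j\y_j^k=\x^k .
\end{equation}
All iterates are real, because
$\z_j^k=(\I-\gamma\lambda_j^k\M_j)^{-1}(\x^{k-1}-\gamma\y_j^{k-1})$. Write
$\x^k=(t^k,\bv^k)$ and $\z_j^k=(t_j^k,\bv_j^k)$, and let $e_j^k$ be the first
entry of $\y_j^k$. Set
\[
\Xi^k=N\rho\bv^k,\qquad\Lambda^k=\Lambda_0+20\sum_je_j^k\omega^j,\qquad
S^k=(\Xi^k,\Lambda^k).
\]

We prove by induction that, for $k\ge1$,
\[
S^k\in\mathcal N,\qquad1-O(\gamma)\le t^k\le1+O(\gamma^2).
\]
This holds for $k=1$, since $\x^1=3\x^0/(3+\gamma)$ and $\y_j^1=\x^1/3$. Suppose
it holds up to $k-1$. By \eqref{tube},
\[
e_j^{k-1}=\frac{t^{k-1}}3
+\frac1{30}\Re\{\bar\omega^j(\Lambda^{k-1}-\Lambda_0)\}\ge\frac1{40}.
\]
The point $\x^{k-1}-\gamma\y_j^{k-1}$ thus has a positive first entry of at most
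$1-\gamma/40+O(\gamma^2)$, and its other entries are $O(\gamma)$. It violates
constraint $j$, so that constraint is active at $\z_j^k$.

By \eqref{bounds}, $\bv$ and $\bv_j$ are $O(\gamma)$ at indices $k-1$ and $k$.
The last four rows of \eqref{exnormal} then show that
$\bv^k-\bv^{k-1}=O(\gamma^2)$, and that the last four entries of $\y_j^{k-1}$ and
$\y_j^k$ are $O(\gamma)$. By \eqref{ystep}, $\bv_j^k=\bv^k+O(\gamma^2)$. Since
the constraints are active,
\[
t_j^k=1-\tfrac12(\bv^k)^\TT(\I-\G_j)\bv^k+O(\gamma^3).
\]
Also $\sum_j(t_j^k-t^k)=\gamma(t^k-t^{k-1})=O(\gamma^2)$ by \eqref{sum} and
\eqref{bounds}. Hence $t^k=1+O(\gamma^2)$. By \eqref{ystep} and \eqref{ident},
\[
\Lambda^k-\Lambda^{k-1}=20\rho\sum_j\omega^jt_j^k=\gamma\psi(\Xi^k)+O(\gamma^2).
\]
In particular $S^2=S^0+O(\gamma)$. For $k\ge3$, the first row of
\eqref{exnormal} gives $\lambda_j^k=e_j^k+O(\gamma)$ and
$\sum_j\lambda_j^k=1+O(\gamma)$. The other rows and \eqref{ident} give
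\begin{equation}\label{euler}
\Xi^k-\Xi^{k-1}=\gamma\F(\Xi^k,\Lambda^k)+O(\gamma^2).
\end{equation}
The constants in these estimates depend only on $\mathcal N$, $B$ and the data.
So $S^k$ is an Euler step for \eqref{ode} up to $O(\gamma^2)$, and
\[
\mathcal W(S^k)\le(1-c\gamma)\mathcal W(S^{k-1})+C\gamma^2\qquad(k\ge3).
\]
It follows that $\mathcal W(S^k)=O(\gamma)$ uniformly in $k$. This closes the
induction for large $\rho$.

The lower bound on $\|\x^{k+1}-\x^k\|$ follows from \eqref{euler} and
\eqref{tube}. For the residual, take any $\bl\ge\mathbf0$ and let
$\Sigma=\sum_j\lambda_j$. Then
\[
\x^k-\sum_j\lambda_j\M_j\x^k
=\Big((1-\Sigma)t^k,\ (1-\Sigma)\bv^k+\sum_j\lambda_j\G_j\bv^k\Big).
\]
If $\Sigma\le1/2$, this vector has norm at least $1/4$. Otherwise, since
$\|\bv^k\|\le t^k$, its norm is at least
$\frac12\|\sum_j\lambda_j\G_j\bv^k\|$. By \eqref{ident} and \eqref{tube}, this is
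at least $c\gamma$.
\end{proof}

The second example is a family of problems depending on $\rho$, over which the
constants in \eqref{main} and their threshold $\rho_*$ are uniform.

\begin{proposition}
Let $\phi\in(0,\pi/2)$ satisfy $\sin^2\phi=\gamma/2$, and let
$\mathbf e_\pm=(-\cos\phi,\pm\sin\phi)$. For the problem
\[
\min_{\x\in\mathbb C^2}\ 2\Re\{x_1\}-|x_2|^2\quad\text{s.t.}\quad
2\langle\mathbf e_\pm,\x\rangle\le0,\quad\|\x\|^2\le1,
\]
started at $\x^0=\frac\gamma{10}(\tan\phi,1)$, we have, as $\rho\to\infty$,
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\|\x^{k+1}-\x^k\|^2
\ge\frac{1+o(1)}{600\rho^3}.
\]
\end{proposition}

\begin{proof}
We first check uniformity. MFCQ holds on the whole feasible set, also at
$\phi=0$, so $\delta$ and $\sigma$ in \eqref{mfcq} can be chosen uniformly for
small $\phi$. With $\ell=4$, \eqref{bounds} already implies $f(\x^k)\le\ell$. The
proof of \eqref{main} then needs no level-crossing argument, and all its
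constants are uniform.

Write $\x^k=\gamma(T_k,X_k)$. We have $\lambda_\pm^1=0$. While the ball is
inactive, \eqref{admm} reads, for $k\ge1$,
\begin{gather*}
3(T_k-T_{k-1})=(\lambda_+^k+\lambda_-^k)\cos\phi-1,\qquad
(3-\gamma)X_k-3X_{k-1}=-(\lambda_+^k-\lambda_-^k)\sin\phi,\\
\lambda_\pm^{k+1}
=\max\{0,\ \lambda_\pm^k+\rho\langle\mathbf e_\pm,2\x^k-\x^{k-1}\rangle\}.
\end{gather*}
We solve this system without the truncation at zero, and then verify that the
multipliers are positive.

The numbers $\zeta_k=3(T_k-T_{k-1})$ satisfy
$3\zeta_{k+1}=(1+\gamma)(2\zeta_k-\zeta_{k-1})$ for $k\ge2$. Up to $o(1)$, the
first four are $-1$, $1/3$, $5/9$ and $7/27$. Two steps of the recursion give
\[
\zeta_{k+2}=(1/9+o(1))\zeta_k-(2/9+o(1))\zeta_{k-1}.
\]
So $\zeta_k$ decays geometrically, and $|\zeta_k|\le3/5$ for $k\ge2$. Hence
$T_k=O(1)$ and $\lambda_+^k+\lambda_-^k\ge2/5$ for $k\ge2$.

The second coordinate satisfies
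\[
X_{k+1}-2X_k\cos\vartheta+X_{k-1}=0\quad(k\ge1),\qquad
2-2\cos\vartheta=\frac\gamma{3-\gamma},
\]
with $X_0=1/10$ and $X_1-X_0=O(\gamma)$. It is an undamped oscillation with
amplitude $1/10+o(1)$ and frequency $\vartheta\sim\sqrt{\gamma/3}$. Therefore
$|\lambda_+^k-\lambda_-^k|\le\sqrt6/10+o(1)<2/5$. Both multipliers are positive
for $k\ge2$, and the ball is inactive because $\x^k=O(\gamma)$. So this is the
true trajectory. The long-run mean of $\gamma^2(X_{k+1}-X_k)^2$ is
$(1+o(1))\gamma^3/600$.
\end{proof}

\section{Conclusion}\label{s5}

From a feasible start and under MFCQ on a compact level set, the consensus-ADMM
with a large fixed penalty has bounded iterates and multipliers. Its worst-case
long-run KKT residual has exact order $1/\rho$ in root mean square. No fixed
penalty ensures exact convergence on this class, whereas any unbounded penalty
with increments in $[0,1]$ and a large initial value drives the residual to zero.
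The threshold $\rho_*$ comes from compactness arguments and is not explicit. We
have not shown that the iteration count $O(\varepsilon^{-3})$ or the pointwise
bound $O(\rho^{-1/3})$ is optimal.

\end{document}
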